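# Exact Pointwise Risk of Density Estimation with and without an Analytic Super-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyang et al. showed that an analytic density $f_X$ on $\mathbf R^m$ can be estimated at the origin with mean square error (MSE) $O(n^{-2/3})$ if the density $f_Z$ of the super-radius $Z=|X|^m$ is analytic. This article replaces that bound with the exact local minimax risk. Suppose that $f_Z$ is bounded and holomorphic in a symmetric, simply connected domain of conformal radius $\rho$, and let $V_m$ be the volume of the unit ball. The risk is then asymptotic to

$$\frac{f_X(0)}{\pi^2V_m\rho}\cdot\frac{(\log n)^2}{n}\quad(m\text{ even}),\qquad\qquad \frac{4f_X(0)}{\pi^2V_m\rho}\cdot\frac{\log n}{n}\quad(m\text{ odd}).$$

An explicit kernel attains these constants, and a second estimator attains the rates without knowing the domain. We then remove the condition on $f_Z$. If $f_X$ is bounded and holomorphic in a bounded convex region $\Omega\subset\mathbf C^m$, the risk is asymptotic to $f_X(0)\operatorname{vol}K(\Omega)\,(\log n)^m/((4\pi)^mn)$, where $K(\Omega)$ is a convex body determined by $\Omega$. The formula extends to a large class of non-convex regions.

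**Keyterms:** kernel density estimation, super-radius, analytic density, exact minimax constant

## I. Introduction

The pointwise MSE of a conventional kernel density estimator decays ever more slowly as the dimension $m$ grows. Oyang, Chang, Ou, Hung, Wu and Chen [1] addressed this problem by smoothing the univariate super-radius. Their main result, Theorem 2 of [1], gives the rate $O(n^{-2/3})$ in every dimension when $f_X$ is analytic on $\mathbf R^m$ and $f_Z$ is analytic on $[0,\infty)$. Later work on radial extrapolation [2] and on estimation at boundary points [3] gives optimal rates under finite smoothness.

For analytic functions, rates within a logarithmic factor of $1/n$ are classical, and the finer question is the exact constant. Golubev and Levit [4] found it for univariate densities analytic in a strip, and Belitser [5] allowed censoring. Sharp multivariate results concern densities with a prescribed compact spectrum [6] and analytic signals on cube-like domains [7]. Artiles and Levit [8] treated regression functions analytic in an ellipse around an interval, and Ibragimov [9] studied rates for analytic densities observed in a bounded window. Powers of $\log n$, including an extra one at an endpoint, are thus to be expected. To our knowledge, however, exact pointwise constants have been available only for special domains adapted to Fourier or orthogonal polynomial expansions.

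This article improves the main result of [1] in two ways. First, under the hypotheses of [1], we find the optimal rate and the exact constant for every symmetric, simply connected domain of analyticity. The rate depends on the dimension only through its parity. Second, we drop the hypothesis on $f_Z$, which for $m\ge3$ holds only at a null set of points. We obtain the exact constant for every bounded convex region of analyticity in $\mathbf C^m$, and for all but countably many members of any strictly expanding family of regions. The main new step is Lemma 3, which converts the growth of a holomorphic function off $\mathbf R^m$ into oscillation along $\mathbf R^m$.

The closest analogue of the second result is Huang's local Paley–Wiener limit for polynomials on a symmetric convex body [10], whose constant is the equilibrium density of Bedford and Taylor [11]. Rescaling to entire functions of exponential type is familiar from Lubinsky's work [12]. As is usual for analytic classes, our lower bounds use the van Trees inequality [13].

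Section II presents the proposed estimator and proves its optimality. Section III removes the condition on the super-radius, Section IV evaluates the constants, and Section V concludes.

## II. The Proposed Kernel Density Estimator

Let $\mathbf s_1,\dots,\mathbf s_n$ be independent sampling instances with density $f_X$ on $\mathbf R^m$, and place the point of interest at the origin. Let $f_Z$ be the density of $|\mathbf s_i|^m$. We write $|\cdot|$ for the Euclidean norm, $\|h\|_S=\sup_S|h|$, and $z\cdot w=\sum_j z_jw_j$. The letter $A$ denotes constants that may change from line to line. We begin by identifying what the hypothesis of [1] requires.

**Theorem 1:** Let $f_X$ be analytic near $0$. Then $f_Z(0)=V_mf_X(0)$, and $f_Z$ has right-sided Taylor expansions of all orders at $0$ if and only if

$$\Delta^jf_X(0)=0\quad\text{whenever } m\nmid 2j. \tag{1}$$

In that case $f_Z$ extends holomorphically to a disc about $0$, and the extension is even if $m$ is odd. If $m\ge3$ and $f_X$ is analytic on $\mathbf R^m$, the points at which the analogue of (1) holds form a null set.

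**Proof:**
In polar coordinates, $f_Z(z)$ is $V_m$ times the mean of $f_X$ over the sphere of radius $z^{1/m}$. Pizzetti's formula for spherical means gives, for small $z\geq0$, the convergent series

$$f_Z(z)=V_m\sum_{j\ge0}\frac{\Gamma(m/2)\,\Delta^jf_X(0)}{4^j\,j!\,\Gamma(j+m/2)}\,z^{2j/m}. \tag{2}$$

Taylor expansions of all orders exist exactly when no fractional power occurs, and then (2) is a power series. For odd $m$, an integer of the form $2j/m$ is even.

For $m\ge3$, condition (1) includes $\Delta f_X(0)=0$. No probability density is harmonic on $\mathbf R^m$, so the analytic function $\Delta f_X$ vanishes only on a null set. □

Put $d=1$ for odd $m$ and $d=2$ for even $m$. Let $D\ne\mathbf C$ be a simply connected domain that contains $0$ and is symmetric about the real axis. For odd $m$, assume also that $D=-D$. Let $\varphi$ map $D$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)=1/\rho>0$. The number $\rho$ is the conformal radius. By uniqueness, $\varphi$ commutes with conjugation, and it is odd when $D=-D$.

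Let $\mathcal R(D,M)$ be the class of densities $f_X$ that are analytic on $\{x:|x|^m\in D\}$ and whose $f_Z$ agrees on $D\cap[0,\infty)$ with a holomorphic function $F$ satisfying $\|F\|_D<M$. Every density covered by Theorem 2 of [1] belongs to such a class.

The kernel is built by a conformal change of variable to a strip, a device familiar from sinc methods [14]. The function

$$z(t)=\varphi^{-1}\big(\tanh^d(\pi t/4)\big)$$

maps $\Sigma=\{|\operatorname{Im}t|<1\}$ holomorphically into $D$, and maps $[0,\infty)$ increasingly onto $D\cap[0,\infty)$. For $t\ge0$ define

$$J(t)=\frac{d\cdot V_d\,t^{d-1}}{z'(t)},\qquad P_L(t)=\frac1{(2\pi)^d}\int_{\xi\in\mathbf R^d,\ |\xi|\le L}e^{it\xi_1}\,d\xi,\qquad k_L(z(t))=P_L(t)\,e^{-t^2}J(t).$$

By continuity, $J(0)=V_d(4/\pi)^d/\rho$. Set $k_L=0$ on $[0,\infty)\setminus D$. The function $P_L$ is the sinc kernel when $d=1$ and a Bessel kernel when $d=2$. The proposed estimator is

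$$\hat f_X(0)=\frac1{nV_m}\sum_{i=1}^nk_L(|\mathbf s_i|^m),\qquad L=\tfrac12\log n+(d-1)\log\log n. \tag{3}$$

These definitions make sense for every positive integer $d$, and the next lemma holds in that generality.

**Lemma 1:** Suppose that $G(t)=f_Z(z(t))$ extends to an even holomorphic function on $\Sigma$ bounded by $M$. For $L\ge1$, with $A$ depending only on $d$,

$$\Big|\int k_Lf_Z-f_Z(0)\Big|\le AML^{d-1}e^{-L},\qquad |k_L|\le \frac{AL^d}\rho,\qquad \int k_L^2f_Z\le \frac{AML^d}\rho .$$

Moreover, $L^{-d}\int k_L^2f_Z\to f_Z(0)J(0)V_d/(2\pi)^d$ as $L\to\infty$, uniformly in such $f_Z$ for fixed $D$ and $M$.

**Proof:**
For $\zeta=x+iy\in\mathbf C^d$ we have

$$2\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2|y|^2.$$

Since $G$ is even, $\Phi(\zeta)=e^{-\zeta\cdot\zeta}G(\sqrt{\zeta\cdot\zeta})$ is therefore holomorphic for $|y|<1$, where $|\Phi|\le Me^{1-|x|^2}$. Shifting the contour in its Fourier transform gives $|\hat\Phi(\xi)|\le AMe^{-|\xi|}$. A change of variable shows that

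$$\int k_Lf_Z=\int_{\mathbf R^d}P_L(|x|)\Phi(x)\,dx=(2\pi)^{-d}\int_{|\xi|\le L}\hat\Phi(\xi)\,d\xi .$$

As $\Phi(0)=f_Z(0)$, Fourier inversion gives the first bound.

Koebe's distortion theorem gives $(\varphi^{-1})'(w)\ge\rho(1-w)/8$ for $0\le w<1$. Both $1-\tanh^d(\pi t/4)$ and $\cosh^{-2}(\pi t/4)$ are at least $e^{-\pi t/2}$. Hence $J(t)\le Ae^{4t}/\rho$, and the second bound follows from $|P_L|\le AL^d$. Finally,

$$L^{-d}\int k_L^2f_Z=\int_{\mathbf R^d}P_1(|x|)^2\,\big[e^{-2t^2}J(t)G(t)\big]_{t=|x|/L}\,dx .$$

The bracket is bounded by $AM/\rho$ and, by Cauchy's estimate, is equicontinuous at $t=0$. Plancherel's theorem gives $\int P_1(|x|)^2dx=V_d/(2\pi)^d$. The remaining assertions follow. □

To state optimality, define the normalized risk of an estimator $\hat f$ by

$$\mathcal E_n(f)=\frac n{(\log n)^d}\,\mathbb E_f\big(\hat f-f(0)\big)^2 .$$

For $0<\varepsilon<1$, the $\varepsilon$-neighborhood of $f_0$ in a class $\mathcal F$ consists of the $f\in\mathcal F$ with $|f-f_0|\le\varepsilon f_0$ whose holomorphic function $F$ is uniformly within $\varepsilon$ of that of $f_0$. Consider two properties of a constant $C$.

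**(U)** Some sequence of estimators satisfies $\limsup_n\sup_{f\in\mathcal F}[\mathcal E_n(f)-Cf(0)]\le0$.

**(L)** For every sequence of estimators, every $f_0\in\mathcal F$ with $f_0(0)>0$, and every neighborhood $\mathcal N$ of $f_0$, we have $\liminf_n\sup_{f\in\mathcal N}\mathcal E_n(f)\ge Cf_0(0)$. In addition, some fixed $f\in\mathcal N$ satisfies $\limsup_n\mathcal E_n(f)\ge Cf(0)$.

When both hold, $Cf(0)(\log n)^d/n$ is the exact local minimax risk. The last part of (L) is relevant because the theorem of [1] concerns a fixed density. Both of our lower bounds come from the following lemma.

**Lemma 2:** Let $\mathcal B$ be a real Banach space of measurable functions on $\mathbf R^m$ whose norm dominates the supremum norm. Let $f_0$ be a density with $f_0(0)>0$, and put $f_g=f_0e^g/\int f_0e^g$. Suppose that for every $0<c<2^dC$ there are $g_L\in\mathcal B$, $L\ge1$, with

$$\|g_L\|_{\mathcal B}\le e^L,\qquad |g_L|\le1=g_L(0),\qquad \limsup_{L\to\infty} L^d\!\int g_L^2f_g\le \frac{f_g(0)}c\quad\text{for all }g\in\mathcal B. \tag{4}$$

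Then, for any estimators and any open ball $B\subset\mathcal B$ with center $g$,

$$\liminf_n\sup_{g'\in B}\mathcal E_n(f_{g'})\ge Cf_g(0).$$

Moreover, some $g'\in B$ satisfies $\limsup_n\mathcal E_n(f_{g'})\ge Cf_{g'}(0)$.

**Proof:**
Put $a=f_g(0)$, $L=\frac12\log n-(d+1)\log\log n$ and $\tau=e^{-L}/L$. For large $n$, the functions $g+\theta g_L$ with $|\theta|\le\tau$ lie in $B$. Uniformly in $\theta$, the Fisher information of one observation satisfies

$$I(\theta)=\operatorname{Var}_\theta g_L\le e^{2\tau}\int g_L^2f_g\le(1+o(1))\frac a{cL^d}.$$

The target $T(\theta)=f_{g+\theta g_L}(0)$ satisfies $T'(\theta)=T(\theta)(1-\mathbb E_\theta g_L)=a+o(1)$, also uniformly.

Give $\theta$ the prior density $\tau^{-1}\cos^2(\pi\theta/2\tau)$, whose information is $\pi^2/\tau^2=o(nL^{-d})$. By the van Trees inequality [13], the Bayes risk is at least

$$\frac{(\mathbb E\,T'(\theta))^2}{n\,\mathbb E\,I(\theta)+\pi^2/\tau^2}\ge(1-o(1))\frac{acL^d}n .$$

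Letting $c\uparrow2^dC$ proves the first assertion.

For rational $0<q<1$ and an integer $N\geq2$, consider the set of $g$ such that $\mathcal E_n(f_g)\le qCf_g(0)$ for all $n\ge N$. It is closed by Fatou's lemma and has empty interior by the first assertion. By Baire's theorem, these countably many sets do not cover $B$. □

**Theorem 2:** Let $d=1$ for odd $m$ and $d=2$ for even $m$. The class $\mathcal R(D,M)$ satisfies (U) and (L) with

$$C=\frac4{d^2\pi^2V_m\rho},$$

and the estimator (3) attains (U).

**Proof:**
Since $V_1=2$ and $V_2=\pi$,

$$2^dC=\frac{J(0)V_d}{(2\pi)^dV_m}. \tag{5}$$

The function $G(t)=F(z(t))$ is even. For $d=2$ this holds because $z(t)$ is even. For $d=1$ it holds because $z(t)$ is odd and $F$ is even by Theorem 1. Lemma 1 now shows that (3) has squared bias $O(1/n)$ and variance at most $(2^dCf_X(0)+o(1))L^d/n$, uniformly over the class. This proves (U).

For (L), consider the bounded holomorphic functions $h$ on $D$ that are real on $D\cap\mathbf R$ and, if $m$ is odd, even. Let $\mathcal B$ consist of the functions $g$ equal to $h(|x|^m)$ where $|x|^m\in D$ and to $0$ elsewhere, with norm $\|h\|_D$. Such a $g$ is analytic on $\{|x|^m\in D\}$: near the origin it is a power series in the polynomial $|x|^m$ for even $m$, and in $|x|^{2m}$ for odd $m$. Passing from $f_0$ to $f_g$ multiplies $F$ by $e^h/\int f_0e^g$. Thus $f_g\in\mathcal N$ whenever $\|g\|_{\mathcal B}$ is small.

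Let $\chi$ be a smooth radial probability density supported in the unit ball of $\mathbf R^d$, and put $\psi(t)=\int e^{it\eta_1}\chi(\eta)\,d\eta$. This entire function is even and satisfies $|\psi(t)|\le e^{|\operatorname{Im}t|}$. On $\mathbf R$ it is real and rapidly decreasing. Define

$$h_L(z)=\psi\Big(\frac{4L}\pi\operatorname{artanh}\big(\varphi(z)^{1/d}\big)\Big).$$

Because $\psi$ is even, $h_L$ is single-valued and holomorphic on $D$ for $d=2$, and even for $d=1$. The corresponding $g_L$ meets the first two conditions in (4). With $G$ computed from $f_g$,

$$L^d\int g_L^2f_g=L^d\int_{\mathbf R^d}\psi(L|x|)^2\,\frac{G(|x|)}{J(|x|)}\,dx\ \longrightarrow\ \frac{(2\pi)^d\,\|\chi\|_2^2\,V_mf_g(0)}{J(0)} .$$

Here we used that $G(|x|)/J(|x|)$ is integrable and is continuous at $0$. We can make $\|\chi\|_2^2$ arbitrarily close to $1/V_d$. By (5), the last condition in (4) then holds, and Lemma 2 applies. □

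If $D\supset[0,\infty)$, every density in the lower bound satisfies the hypotheses of [1] on the whole space. For example, $D$ can be a strip and $f_0$ proportional to $\exp(-|x|^{2m})$. Hence no estimator achieves $o((\log n)^d/n)$ for every fixed density covered by [1].

The estimator of [1] needs no knowledge of $D$, and we next obtain the optimal rate on the same terms. We do not seek the exact constant here, since adaptation is known to cost it for analytic classes [15]. The construction is a variant of the methods of Lepskii [16] and of Goldenshluger and Nemirovski [17].

With $L$ as in (3), let $T_j=n^{-1}\sum_ik_L(|\mathbf s_i|^m)$, where the kernel is built for the disc $|z|<2^{-j}$. Put $v_j=2^jL^d/n$ and $a_j=2^j\sqrt{v_j}$. Let $N$ be the number of $j\ge1$ with $v_j\le1$. Starting from $S_0=0$, let $S_j$ be the point of $[T_j-a_j,T_j+a_j]$ nearest to $S_{j-1}$. The estimate of $f_X(0)$ is $S_N/V_m$.

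**Theorem 3:** With $d=1$ for odd $m$ and $d=2$ for even $m$, this estimator has MSE $O((\log n)^d/n)$ uniformly on every class $\mathcal R(D,M)$. In particular, it has this rate for every density covered by Theorem 2 of [1]. If it is built with $d=m$ instead, it has MSE $O((\log n)^m/n)$ for every $f_X$ analytic near $0$.

**Proof:**
In both cases there is a $j_0$ such that Lemma 1 applies, with a common $M$, to all the discs with $j\ge j_0$. In the first case it suffices that these discs lie in $D$. In the second, substitute $z(t)=2^{-j}\tanh^m(\pi t/4)$ in (2).

Let $e_j=T_j-f_Z(0)$, and take $n$ so large that $N\ge j_0$. Lemma 1 and the formula for the fourth moment of a sample mean give

$$\mathbb Ee_j^4\le A(n^{-2}+v_j^2+v_j^3)\le Av_j^2,\qquad j_0\le j\le N.$$

The definition of $S_j$ implies $|S_{j_0}-f_Z(0)|\le|e_{j_0}|+a_{j_0}$ and

$$|S_j-f_Z(0)|\le\max\big\{|S_{j-1}-f_Z(0)|,\ (|e_j|-a_j)_+\big\}.$$

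Since $(|e|-a)_+^2\le e^4/a^2$ and $v_j^2/a_j^2=2^{-j}L^d/n$,

$$\mathbb E(S_N-f_Z(0))^2\le2\,\mathbb Ee_{j_0}^2+2a_{j_0}^2+A\sum_{j>j_0}2^{-j}\frac{L^d}n=O\Big(\frac{L^d}n\Big).\qquad\square$$

## III. Estimation without the Condition on the Super-Radius

By Theorem 1, the hypothesis on $f_Z$ fails at almost every point when $m\ge3$. We now find the exact risk without it. There is no Riemann mapping theorem in several variables, so a different argument is needed.

A *region* is a bounded, connected, open set $\Omega\subset\mathbf C^m$ that contains $0$ and is invariant under conjugation. Put $E=E_\Omega=\Omega\cap\mathbf R^m$. Let $\mathcal A(\Omega,M)$ be the class of densities that agree on $E$ with a holomorphic $F$ satisfying $\|F\|_\Omega<M$. For $L>0$, define

$$\mathcal H_L(\Omega)=\{h\text{ holomorphic on }\Omega:\ \|h\|_\Omega\le e^L,\ \|h\|_E\le1\}.$$

Call $\xi\in\mathbf R^m$ a *peak frequency* if, for some $L>0$, there is $p\in\mathcal H_L(\Omega)$ with

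$$p(0)=1,\qquad\nabla p(0)=iL\xi .$$

Let $K(\Omega)$ be the closure of the set of peak frequencies, and let $\sigma_\Omega(y)=\sup_{\xi\in K(\Omega)}\xi\cdot y$.

We use the two-constants theorem in the following form. Let $v$ be plurisubharmonic, with $v\le L$ on $\Omega$ and $v\le0$ on $E$. An example is $v=\log|h|$ with $h\in\mathcal H_L(\Omega)$. Let $x\in E$, let $y$ be a real unit vector, and suppose that $\{x+\lambda y:|\lambda|<R\}\subset\Omega$. Comparison with the harmonic measure of the semicircle in a half-disc gives

$$v(x+ity)\le\frac{4L}\pi\arctan\frac tR\le\frac{4Lt}{\pi R},\qquad0\le t<R. \tag{6}$$

A function $p$ with peak frequency $\xi$ satisfies

$$\log|p(ity)|=-Lt\,\xi\cdot y+O(t^2). \tag{7}$$

By (6) and (7), $K(\Omega)$ is bounded. The functions $\overline{p(\bar z)}$ show that it is symmetric, and the functions $e^{i\xi\cdot z}$ show that it contains a neighborhood of $0$. It is convex, because $p_1^jp_2^k$ has peak frequency $(jL_1\xi_1+kL_2\xi_2)/(jL_1+kL_2)$.

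Shrinking the region enlarges $K$. Put $K^+(\Omega)=\bigcap_{U\Subset\Omega}K(U)$, where $U$ runs over regions, and call $\Omega$ *stable* if $K^+(\Omega)=K(\Omega)$. Section IV shows that all convex regions, and many others, are stable.

The next lemma says that peak frequencies control the growth near the origin of every function in $\mathcal H_L$.

**Lemma 3:** Let $U\Subset\Omega$ be regions, let $y$ be a real unit vector, and let $\beta>\sigma_U(y)$. There is $\delta>0$ such that

$$|h(x+ity)|\le e^{\beta Lt}$$

for all $L>0$, all $h\in\mathcal H_L(\Omega)$, all real $x$ with $|x|\le\delta$, and all $0\le t\le\delta$.

**Proof:**
Choose $R>0$ such that the $3R$-neighborhood of $U$ lies in $\Omega$. Let $Q=\{x\in\mathbf R^m:\operatorname{dist}(x,E_U)\le R\}$ and $b=\sup_\Omega|z|$. Choose first $\varepsilon>0$ and then $\delta>0$ so that

$$\frac\beta{1+\varepsilon b^2}>\sigma_U(y),\qquad 2\delta+\sqrt{\frac{2\delta}{\varepsilon R}+\delta^2}<R .$$

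Suppose that $|h(x_0+ity)|>e^{\beta Lt}$, where $|x_0|\le\delta$ and $0<t\le\delta$. Put

$$q(z)=h(z)\exp\big(-\varepsilon L\,(z-x_0)\cdot(z-x_0)\big),\qquad L'=L(1+\varepsilon b^2).$$

Then $q\in\mathcal H_{L'}(\Omega)$. Let $(x_1,\tau_1)$ maximize $|q(x+i\tau y)|e^{-\beta L\tau}$ on the compact set $Q\times[0,t]$, and put $z_1=x_1+i\tau_1y$. The maximized function exceeds $1$ at $(x_0,t)$ and is at most $1$ when $\tau=0$. Hence $\tau_1>0$ and $|q(z_1)|>1$. By (6),

$$0<\log|q(z_1)|\le 2L\delta/R+\varepsilon L\delta^2-\varepsilon L|x_1-x_0|^2 .$$

The choice of $\delta$ now gives $|z_1|<R$.

Consequently $p(z)=q(z+z_1)/q(z_1)$ is holomorphic on $U$ and bounded there by $e^{L'}$. Since $E_U+x_1\subset Q$, maximality gives $|p|\le1=p(0)$ on $E_U$. In particular, $\operatorname{Re}\nabla p(0)=0$. Thus $\nabla p(0)=iL'\xi$ with $\xi\in K(U)$.

Because $\tau_1>0$, the derivative of $\log|q(x_1+i\tau y)|-\beta L\tau$ at $\tau_1$ is nonnegative. By (7), this means $-L'\xi\cdot y\ge\beta L$. Therefore $-\xi\cdot y>\sigma_U(y)$, which contradicts $-\xi\in K(U)$. □

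**Lemma 4:** Let $U\Subset\Omega$ be regions. Fix $a>0$, put $w(x)=1+a|x|$, and fix $c>0$ with $c^2>\operatorname{vol}K(U)/(2\pi)^m$. For all large $L$, every bounded holomorphic $h$ on $\Omega$ satisfies

$$|h(0)|\le cL^{m/2}\,\|hw^{-1/2}\|_{L^2(E)}+e^{-L}\|h\|_\Omega . \tag{8}$$

**Proof:**
Choose a region $W$ with $U\Subset W\Subset\Omega$. We first prove the cruder bound

$$\|h\|_{E_W}\le A\big(L^{m/2}\|h\|_{L^2(E)}+e^{-L}\|h\|_\Omega\big),\qquad L\ge1. \tag{9}$$

Take $R>0$ such that the closed polydisc of radius $2R$ about each $x\in E_W$ lies in $\Omega$. Let $P$ be the Taylor polynomial of $h$ at $x$, of degree less than $N$ in each variable. Cauchy's estimates give $|h-P|\le m2^{m-N}\|h\|_\Omega$ on the cube $x+[-R,R]^m$. The orthonormal Legendre polynomials are uniformly bounded at the midpoint of their interval. Expanding $P$ in their products therefore gives

$$|h(x)|=|P(x)|\le AN^{m/2}\big(\|h\|_{L^2(E)}+2^{-N}\|h\|_\Omega\big).$$

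The choice $N=\lceil2L\rceil$ proves (9).

Suppose that (8) fails for functions $h_L$ along a sequence $L\to\infty$, and normalize them by $h_L(0)=1$. Both terms on the right of (8) are then less than $1$. By (9), $h_L/A_1\in\mathcal H_L(W)$ for some constant $A_1\ge1$.

By (6), the functions $h_L(\zeta/L)$ are eventually uniformly bounded on each compact subset of $\mathbf C^m$. A subsequence converges locally uniformly to an entire function $H$ with $H(0)=1$. Since $w(x/L)\to1$, Fatou's lemma gives $\|H\|_{L^2(\mathbf R^m)}\le1/c$. Apply Lemma 3 to $U\Subset W$ in each fixed direction, and let $\beta$ decrease to its lower limit. This gives

$$|H(x+iy)|\le A_1e^{\sigma_U(y)}\qquad(x,y\in\mathbf R^m).$$

By the Paley–Wiener–Schwartz theorem, the Fourier transform of $H$ is supported in $K(U)$. The Cauchy–Schwarz inequality and Plancherel's theorem now give the contradiction

$$1=|H(0)|^2\le\frac{\operatorname{vol}K(U)}{(2\pi)^m}\|H\|_2^2<1.\qquad\square$$

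**Theorem 4:** Let $\Omega$ be any region, and take $d=m$ in $\mathcal E_n$. The class $\mathcal A(\Omega,M)$ satisfies (U) with $C=\operatorname{vol}K^+(\Omega)/(4\pi)^m$, for an estimator of the form $n^{-1}\sum_i\kappa_n(\mathbf s_i)$. It satisfies (L) with $C=\operatorname{vol}K(\Omega)/(4\pi)^m$. Hence, for stable $\Omega$, the exact local minimax risk is

$$f_X(0)\,\frac{\operatorname{vol}K(\Omega)}{(4\pi)^m}\cdot\frac{(\log n)^m}n .$$

**Proof:**
For (U), we pass from (8) to a linear estimator by duality, in the spirit of Donoho and Liu [18]. Let $Y$ be the real Banach space of bounded holomorphic functions on $\Omega$ that are real on $E$. Embed it in $L^2(E)\times Y$ by $h\mapsto(hw^{-1/2},h)$, and give the product the norm $cL^{m/2}\|\cdot\|_2+e^{-L}\|\cdot\|_\Omega$. By (8) and the Hahn–Banach theorem, $h\mapsto h(0)$ extends to the product with norm at most $1$. Hence there is a real function $\kappa$, zero outside $E$, such that

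$$\int\kappa^2w\le c^2L^m,\qquad\Big|h(0)-\int_E\kappa h\Big|\le e^{-L}\|h\|_\Omega\quad(h\in Y).$$

Take $L=\frac12\log n$. The estimator $n^{-1}\sum_i\kappa(\mathbf s_i)$ has squared bias at most $M^2/n$. Cauchy's estimate near $0$ and the bound $M$ elsewhere give a constant $A_2=A_2(\Omega,M)$ such that

$$f(x)\le f(0)+A_2|x|\le(f(0)+A_2/a)\,w(x)\qquad(x\in E).$$

Consequently, uniformly over the class,

$$\mathcal E_n(f)\le2^{-m}c^2\,(f(0)+A_2/a)+o(1).$$

As $U$ exhausts $\Omega$, $\operatorname{vol}K(U)$ decreases to $\operatorname{vol}K^+(\Omega)$. We obtain (U) by letting $U\uparrow\Omega$, $a\to\infty$ and $c^2\downarrow\operatorname{vol}K^+(\Omega)/(2\pi)^m$ sufficiently slowly with $n$.

For (L), apply Lemma 2 to $\mathcal B=\{h\mathbf 1_E:h\in Y\}$ with norm $\|h\|_\Omega$. As before, $f_g\in\mathcal N$ when $g$ is small. Write $K=K(\Omega)$ and $b=\sup_\Omega|z|$. Given $0<c<\operatorname{vol}K/(2\pi)^m$, choose $0<r<1$ with $c<\operatorname{vol}(rK)/(2\pi)^m$. Let $\chi$ be a smooth probability density on $\mathbf R^m$ supported in $|\eta|\le(1-r)/b$, and put $\psi(z)=\int e^{i\eta\cdot z}\chi(\eta)\,d\eta$.

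For the uniform probability measure $\mu$ on $rK$, Young's inequality gives

$$(2\pi)^m\|\chi*\mu\|_2^2<1/c. \tag{10}$$

The left side is weakly continuous in $\mu$. Thus (10) also holds for some finitely supported probability measure $\mu=\sum_j\alpha_j\delta_{r\xi_j}$ in which every $\xi_j$ is a peak frequency. Let $p_j\in\mathcal H_{L_j}(\Omega)$ be corresponding functions, and define

$$h_L(z)=\psi(Lz)\sum_j\alpha_j\,p_j(z)^{\lfloor rL/L_j\rfloor}.$$

Then $h_L(0)=1$ and $\|h_L\|_\Omega\le e^{(1-r)L}e^{rL}=e^L$. On $E$ we have $|h_L(x)|\le|\psi(Lx)|\le1$. Furthermore,

$$h_L(x/L)\longrightarrow H(x)=\psi(x)\sum_j\alpha_je^{ir\xi_j\cdot x},$$

and $\|H\|_2^2<1/c$ by (10).

Let $g_L\in\mathcal B$ correspond to $\frac12\big(h_L(z)+\overline{h_L(\bar z)}\big)$, so that $|g_L|\le|h_L|$ on $E$. Use dominated convergence on a fixed ball about $0$, and the rapid decay of $\psi$ outside it. This gives

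$$\limsup_{L\to\infty}L^m\int g_L^2f_g\le f_g(0)\|H\|_2^2\le f_g(0)/c .$$

All the conditions in (4) hold, and (L) follows. □

## IV. Evaluation of the Constants

This section gives conditions for stability and identifies $K(\Omega)$.

**Theorem 5:**

1. A region with $r\overline\Omega\subset\Omega$ for all $0<r<1$ is stable. This includes every convex region.
2. If $(\Omega_t)_{t\in(0,1)}$ are regions with $\Omega_s\Subset\Omega_t$ for $s<t$, all but countably many of them are stable.
3. Let $\Omega$ be stable and pseudoconvex. Let $u$ be the relative extremal function, that is, the supremum of the plurisubharmonic $v\le1$ on $\Omega$ with $v\le0$ on $E$. Then $\sigma_\Omega(y)=\lim_{t\downarrow0}u(ity)/t$.
4. If a region $\Omega$ is the unit ball of a complex norm, then $K(\Omega)=\frac4\pi E^\circ$, where $E^\circ=\{\eta:\eta\cdot x\le1\text{ for all }x\in E\}$.

**Proof:**
*Part 1.* Rescaling gives $K(r\Omega)=K(\Omega)/r$. Hence $K^+(\Omega)\subset\bigcap_{r<1}K(\Omega)/r=K(\Omega)$.

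*Part 2.* For $s<t$ we have $K(\Omega_t)\subset K^+(\Omega_t)\subset K(\Omega_s)$. At each continuity point of the monotone function $t\mapsto\operatorname{vol}K(\Omega_t)$, the first two convex bodies have equal volume, so they coincide.

*Part 3.* We may assume $|y|=1$. The functions $v=L^{-1}\log|p|$ and (7) give $\liminf_{t\downarrow0}u(ity)/t\ge\sigma_\Omega(y)$.

Conversely, let $\beta>\sigma_\Omega(y)$. By stability there are regions $U\Subset W\Subset\Omega$ with $\sigma_U(y)<\beta$. Take $\delta$ from Lemma 3 for $U\Subset W$. Fix $0<t\le\delta$ and a competitor $v$ with $v(ity)>-\infty$. We follow Demailly's approximation argument [19]. For each $L$, the Ohsawa–Takegoshi theorem [20] gives a holomorphic $h$ on $\Omega$ with

$$|h(ity)|=e^{Lv(ity)},\qquad\int_\Omega|h|^2e^{-2Lv}\le A,$$

where $A$ depends only on $\Omega$.

The mean value inequality on balls of fixed radius gives $\|h\|_W\le Ae^L$. For large $L$, (6) bounds $Lv$ above by a constant on balls of radius $1/L$ centered in $E_W$. The mean value inequality on those balls gives $\|h\|_{E_W}\le AL^m$. Thus $h/(AL^m)\in\mathcal H_L(W)$, and Lemma 3 yields $e^{Lv(ity)}\le AL^me^{\beta Lt}$. Letting $L\to\infty$ and taking the supremum over $v$ gives $u(ity)\le\beta t$.

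*Part 4.* Let $\nu$ be the norm. For a real unit vector $y$, (6) and (7) with $R=1/\nu(y)$ give $\sigma_\Omega(y)\le4\nu(y)/\pi$. Hence $K(\Omega)\subset\frac4\pi E^\circ$.

Conversely, let $\eta\in E^\circ$. If $z\in\Omega$, then $\operatorname{Re}(e^{i\theta}z)\in E$ for every $\theta$, so $|\eta\cdot z|<1$. The function $\exp\big(\frac{4i}\pi\operatorname{artanh}(\eta\cdot z)\big)$ therefore lies in $\mathcal H_1(\Omega)$, and its peak frequency is $4\eta/\pi$. □

Table 1: Exact local minimax risks $Cf_X(0)(\log n)^d/n$ given by Theorems 2, 4 and 5.

| Bounded holomorphic function | Domain | $d$ | $C$ |
|---|---|---|---|
| $f_Z$, $m$ odd | strip of half-width $\gamma$ | $1$ | $1/(\pi V_m\gamma)$ |
| $f_Z$, $m$ even | strip of half-width $\gamma$ | $2$ | $1/(4\pi V_m\gamma)$ |
| $f_Z$, $m$ even | $\mathbf C\setminus(-\infty,-R]$ | $2$ | $1/(4\pi^2V_mR)$ |
| $f_X$ | unit ball of a conjugation-invariant norm | $m$ | $\operatorname{vol}(E^\circ)/\pi^{2m}$ |
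| $f_X$ | Euclidean ball of radius $R$ | $m$ | $V_m/(\pi^2R)^m$ |
| $f_X$ | polydisc of radii $R_1,\dots,R_m$ | $m$ | $2^m/(m!\,\pi^{2m}R_1\cdots R_m)$ |

For $m=1$, the first row gives the constant $1/(2\pi\gamma)$ of Golubev and Levit [4].

The experiment in [1] shows why Section III is needed. It uses a mixture of two Gaussian densities with identity covariance in $\mathbf R^4$. All five test points lie at distance less than $2$ from both means, so $\Delta f_X<0$ there and condition (1) fails. Theorem 4 and the last part of Theorem 3 apply at all five points.

## V. Conclusion

Under the hypotheses of [1], the optimal pointwise MSE has order $(\log n)/n$ in odd dimensions and $(\log n)^2/n$ in even dimensions. An explicit kernel attains the exact constant when the domain of analyticity is known, and the rate is attainable when it is not. Without the hypothesis on the super-radius, the order is $(\log n)^m/n$ for every region, and for every stable region the exact constant is given by the volume of $K(\Omega)$. For unstable regions, Theorem 4 only bounds the constant from both sides. The kernel in that theorem comes from duality and has no closed form here.
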